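\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Simple Proof of the Depth Bound for Greedy Inference of
Decision Trees from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree can find all rules of a decision rule system that hold on a
given input, often without reading the whole input. Durdymyradov and Moshkov
proposed a greedy algorithm that simulates such a tree. They proved that its
depth is at most $h^{3}\ln (k+1)+h$, where $h$ is the minimum possible depth
and $k$ is the maximum number of values of an attribute in the rules. We give
a short self-contained proof of this theorem. It uses a single fact about
optimal trees: a tree must read every attribute of every rule that holds on
the input. As a result, $h$ can be replaced in the bound by the maximum number
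of attributes in a set of rules that can hold simultaneously.
\end{abstract}

\noindent\emph{Keywords}: decision rule systems, decision trees, greedy
algorithm.

\section{Introduction}\label{S1}

Decision trees and decision rule systems are two standard ways to describe how
a decision depends on attribute values. Rules can be read off the paths of a
tree. Passing from rules to a tree of small depth is harder, since one has to
choose the order in which the attributes are examined.

We study this passage for the following problem. A system $S$ of decision
rules is known, and a tuple of attribute values is accessible through queries.
All rules whose left-hand sides are true for this tuple must be found. The
minimum depth of a decision tree that does so is denoted by $h_{EAR}(S)$. The
closest earlier work is due to Durdymyradov and Moshkov:

\begin{itemize}
\item In \cite{DM23}, they bounded $h_{EAR}(S)$ in terms of parameters of the
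system $S$.

\item In \cite{DM23a}, they showed that the trees may need superpolynomially
many nodes, and gave a polynomial time algorithm that produces only the path
followed by a given tuple.

\item In \cite{DM24}, they gave a greedy algorithm $\mathcal{A}^{EAR}$ of the
same kind and proved that the tree $\Gamma$ simulated by it satisfies
\begin{equation}\label{E1}
h(\Gamma)\leq h_{EAR}(S)^{3}\ln (k(S)+1)+h_{EAR}(S),
\end{equation}
where $k(S)$ is the maximum number of values of an attribute in $S$.
\end{itemize}

Such algorithms are also treated in the book \cite{DMO} and are compared
experimentally in \cite{DM25}. We have not consulted the full texts of these
two works, and we compare our proof with the one in \cite{DM24}.

That proof rests on five lemmas, four of which are quoted from
\cite{DM23,MZ11}. Three are separate lower bounds on $h_{EAR}$: by the length
of a rule, by the minimum size of a node cover of a hypergraph, and by the
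logarithm of the number of longest rules. The fourth says that $h_{EAR}$ does
not grow when values of attributes are fixed; it is needed because two of the
lower bounds are applied to every intermediate rule system. The fifth is the
approximation guarantee for greedy set cover.

We replace the three lower bounds by one. It extends the simplest of them,
the bound by the length of a rule \cite{DM23}, from one rule to several rules
that hold together: such rules contain at most $h_{EAR}(S)$ attributes in
total. This is a property of the rules alone, and it passes directly to the
intermediate systems. Therefore we never consider decision trees for these
systems, and the monotonicity of $h_{EAR}$ is not needed. Neither are minimum
node covers or the counting of terminal nodes.

The algorithm and the count of its rounds are taken from \cite{DM24}. The
other devices are classical. Obtaining a cover from a maximal family is the
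maximal matching argument, a version of which underlies the algorithm of
\cite{DM23a}. The averaging in Lemma~\ref{L2} is of the kind used in Lubell's
proof of Sperner's theorem \cite{Lubell66}. The geometric decrease in
Lemma~\ref{L3} is the usual way to analyze greedy covering; see
\cite{Johnson74,Lovasz75}. No result from these works is used without proof.

Section~\ref{S2} fixes the terminology. In Section~\ref{S3}, we prove two
lemmas about rule systems. In Section~\ref{S4}, we recall the algorithm and
derive (\ref{E1}). Section~\ref{S5} is a brief summary.

\section{Main Definitions and Notation}\label{S2}

The notions in this section are those of \cite{DM23,DM24}, except for
compatible sets and the parameter $w(S)$.

\subsection{Decision Rule Systems}

Let $a_{0},a_{1},\ldots$ be \emph{attributes}. A set of equations of the form
$a_{i}=\delta$ is \emph{consistent} if it does not assign two different values
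to one attribute. A \emph{decision rule} $r$ of \emph{length} $m\geq 0$ is
written as
\[
(a_{i_{1}}=\delta_{1})\wedge \cdots \wedge (a_{i_{m}}=\delta_{m})
\rightarrow \sigma ,
\]
with distinct attributes and nonnegative integers
$\delta_{1},\ldots ,\delta_{m},\sigma$. We write $A(r)$ for the set of its
attributes and $K(r)$ for the set of its $m$ equations. An attribute
\emph{covers} $r$ if it belongs to $A(r)$. For a set of rules $Q$, put
$A(Q)=\bigcup_{r\in Q}A(r)$ and $K(Q)=\bigcup_{r\in Q}K(r)$.

Let $S$ be a \emph{decision rule system}, that is, a finite nonempty set of
rules. As in the theorem of \cite{DM24}, we assume throughout that the number
$n(S)=|A(S)|$ is positive. For $a\in A(S)$, let $V_{S}(a)$ be the set of
values with which $a$ occurs in $S$. Put $EV_{S}(a)=V_{S}(a)\cup \{\ast\}$,
where $\ast$ stands for any other value. Let $d(S)$ be the largest length of
a rule in $S$, and let $k(S)=\max_{a\in A(S)}|V_{S}(a)|$.

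The set $EV(S)$ consists of all tuples that give each $a\in A(S)$ a value from
$EV_{S}(a)$. A rule $r$ is \emph{realizable} for a tuple if the tuple
satisfies all equations of $K(r)$. The problem $EAR(S)$ (Extended All Rules)
asks which rules of $S$ are realizable for a given tuple from $EV(S)$.

Call a set of rules $Q$ \emph{compatible} if $K(Q)$ is consistent. In this
case $|K(Q)|=|A(Q)|$. Define
\[
w(S)=\max \{|K(Q)|:Q\subseteq S,\ Q\text{ is compatible}\}.
\]
A set consisting of one rule is compatible, so $1\leq d(S)\leq w(S)$.

\subsection{Decision Trees}

A \emph{decision tree over} $S$ is a finite rooted tree $\Gamma$ labeled as
follows. Every nonterminal node queries an attribute $a\in A(S)$ and has one
outgoing edge for each answer in $EV_{S}(a)$. Every terminal node carries a
subset of $S$. For a path $\xi$ from the root to a terminal node, let $K(\xi)$
be the set of equations that record the queries and answers along $\xi$, and
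let $\tau(\xi)$ be the set of rules at its end.

The tree \emph{solves} $EAR(S)$ if, whenever $K(\xi)$ is consistent,
\begin{itemize}
\item $K(r)\subseteq K(\xi)$ for all $r\in \tau(\xi)$, and
\item $K(r)\cup K(\xi)$ is inconsistent for all $r\in S\setminus \tau(\xi)$.
\end{itemize}
The \emph{depth} $h(\Gamma)$ is the largest number of queries on a path, and
$h_{EAR}(S)$ is the least depth of a tree over $S$ that solves $EAR(S)$.

\section{Auxiliary Statements}\label{S3}

The first lemma is the only place where an optimal tree appears.

\begin{lemma}\label{L1}
$w(S)\leq h_{EAR}(S)$.
\end{lemma}

\begin{proof}
Let $Q\subseteq S$ be compatible. Take a tuple from $EV(S)$ that satisfies
$K(Q)$, and let $\xi$ be its path in a tree of depth $h_{EAR}(S)$ solving
$EAR(S)$. The set $K(Q)\cup K(\xi)$ is consistent, since the tuple satisfies
it. Hence $Q\subseteq \tau(\xi)$, and so $K(Q)\subseteq K(\xi)$. Thus
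$|K(Q)|\leq h_{EAR}(S)$.
\end{proof}

We now recall two operations used by the algorithm. Let $\alpha$ be a
consistent set of equations, in which the value $\ast$ is allowed. To obtain
$S_{\alpha}$ from $S$, discard every rule $r$ for which $K(r)\cup \alpha$ is
inconsistent, and delete the equations of $\alpha$ from the remaining rules.
Note that no attribute of $\alpha$ occurs in $S_{\alpha}$. To obtain
$T^{\max}$ from a rule system $T$, take the rules of length $d(T)$ and keep
one of them for each set of equations $K(r)$ that occurs among them.

\begin{lemma}\label{L2}
Let $w=w(S)$ and $k=k(S)$. Let $U\subseteq S_{\alpha}$ be a nonempty set of
rules of the same length $\ell \geq 1$ with pairwise different sets $K(r)$.
Then
\begin{itemize}
\item[\rm (a)] some attribute covers at least $|U|/w$ rules of $U$;
\item[\rm (b)] $|U|\leq \binom{w}{\ell}k^{\ell}\leq (k+1)^{w}$.
\end{itemize}
\end{lemma}

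\begin{proof}
Every compatible set $Q\subseteq U$ has $|K(Q)|\leq w$. Indeed, $Q$ is
obtained from a set $P\subseteq S$ with
$K(Q)\subseteq K(P)\subseteq K(Q)\cup \alpha$, and $P$ is compatible because
the consistent sets $K(Q)$ and $\alpha$ have no attribute in common.

(a) Take an inclusion-maximal compatible set $Q\subseteq U$. A rule of $U$
with no attribute in $A(Q)$ would lie outside $Q$ and could be added to it.
Hence the at most $w$ attributes of $A(Q)$ cover all rules of $U$, and one of
them covers at least $|U|/w$.

(b) Give each $a\in A(S)$ a value from $V_{S}(a)$, uniformly and independently
at random. Let $Q$ be the set of rules of $U$ that are realizable for this
tuple. The expectation of $|Q|$ is at least $|U|k^{-\ell}$. On the other hand,
$Q$ is compatible and its rules give distinct $\ell$-element subsets of
$K(Q)$, so always $|Q|\leq \binom{w}{\ell}$. This proves the first inequality.
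The second follows from the binomial expansion of $(k+1)^{w}$.
\end{proof}

\section{Algorithms}\label{S4}

Both algorithms below are those of \cite{DM24}, without modification.

\subsection{Auxiliary Algorithm $\mathcal{A}_{greedy}$}

The input is a rule system $T$ that contains a rule of positive length.

\medskip\noindent\emph{Algorithm} $\mathcal{A}_{greedy}$

\medskip\noindent Start with $B=\emptyset$. While some rules of $T^{\max}$ are
not covered by attributes of $B$, add to $B$ an attribute that covers as many
of these rules as possible, preferring the smallest index in case of a tie.
Return $B$.

\begin{lemma}\label{L3}
If $S_{\alpha}$ contains a rule of positive length, then the set $B$ returned
by $\mathcal{A}_{greedy}$ for $S_{\alpha}$ satisfies
$|B|\leq w(S)^{2}\ln (k(S)+1)+1$.
\end{lemma}

\begin{proof}
Let $w=w(S)$ and $k=k(S)$. Before each step, Lemma~\ref{L2} applies to the set
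$U$ of uncovered rules of $(S_{\alpha})^{\max}$. By (b), initially
$|U|\leq (k+1)^{w}$. By (a), each step multiplies $|U|$ by at most
$1-1/w\leq e^{-1/w}$. Before the last step $U$ is still nonempty, so
\[
1\leq (k+1)^{w}e^{-(|B|-1)/w}.
\]
Taking logarithms gives the claim.
\end{proof}

\subsection{Greedy Algorithm $\mathcal{A}^{EAR}$}

The input is the system $S$ together with query access to a tuple from
$EV(S)$.

\medskip\noindent\emph{Algorithm} $\mathcal{A}^{EAR}$

\medskip\noindent Start with $\alpha=\emptyset$. While $S_{\alpha}$ contains a
rule of positive length, perform the following \emph{round}: apply
$\mathcal{A}_{greedy}$ to $S_{\alpha}$, query all attributes of the returned
set $B$, and add the resulting equations to $\alpha$. At the end, output the
rules $r\in S$ for which $K(r)\cup \alpha$ is consistent.

\begin{theorem}\label{T1}
For every decision rule system $S$ with $n(S)>0$, the algorithm
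$\mathcal{A}^{EAR}$ simulates in polynomial time a decision tree $\Gamma$ that
solves $EAR(S)$, and
\begin{align*}
h(\Gamma)&\leq d(S)\bigl(w(S)^{2}\ln (k(S)+1)+1\bigr)\\
&\leq h_{EAR}(S)^{3}\ln (k(S)+1)+h_{EAR}(S).
\end{align*}
\end{theorem}

\begin{proof}
A round queries an attribute of every longest rule of $S_{\alpha}$, so each
such rule is discarded or shortened. Hence there are at most $d(S)$ rounds.
Each consists of at most $n(S)$ greedy steps and takes polynomial time.

Every query is determined by the earlier answers, so the runs of the algorithm
form a decision tree $\Gamma$ over $S$. At the end of a path $\xi$ we have
$\alpha=K(\xi)$. The rules that are not output are inconsistent with $\alpha$.
The rules that are output satisfy $K(r)\subseteq \alpha$, because $S_{\alpha}$
has no rule of positive length. Thus $\Gamma$ solves $EAR(S)$.

Applying Lemma~\ref{L3} to each round gives the first inequality. The second
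holds because $d(S)\leq w(S)\leq h_{EAR}(S)$ by Lemma~\ref{L1}.
\end{proof}

\section{Conclusions}\label{S5}

We proved the theorem of \cite{DM24}, for the same algorithm and with the same
constants, from the single lower bound $w(S)\leq h_{EAR}(S)$. The parameter
$w(S)$ bounds the number of rounds, the number of rules to be covered in a
round, and the rate at which they are covered.

The proof also gives a better estimate for short rules. By
Lemma~\ref{L2}(b), the initial bound $(k+1)^{w}$ in Lemma~\ref{L3} can be
replaced by $(wk)^{d(S)}$, and then
\[
h(\Gamma)\leq d(S)^{2}\,h_{EAR}(S)\ln \bigl(h_{EAR}(S)k(S)\bigr)+d(S).
\]
For rules of bounded length, the depth of the greedy tree is therefore within
a factor $O\bigl(1+\ln (h_{EAR}(S)k(S))\bigr)$ of the minimum.

\begin{thebibliography}{9}

\bibitem{DM23}
Durdymyradov, K., Moshkov, M.: Bounds on depth of decision trees derived from
decision rule systems. arXiv:2302.07063 (2023)

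\bibitem{DM23a}
Durdymyradov, K., Moshkov, M.: Construction of decision trees and acyclic
decision graphs from decision rule systems. arXiv:2305.01721 (2023)

\bibitem{DM24}
Durdymyradov, K., Moshkov, M.: Greedy algorithm for inference of decision
trees from decision rule systems. arXiv:2401.06793 (2024)

\bibitem{DM25}
Durdymyradov, K., Moshkov, M.: Experimental study of algorithms for
transforming decision rule systems into decision trees. Conference paper,
SciTePress (2025)

\bibitem{DMO}
Durdymyradov, K., Moshkov, M., Ostonov, A.: Decision Trees Versus Systems of
Decision Rules: A Rough Set Approach. Springer (2024)

\bibitem{Johnson74}
Johnson, D.S.: Approximation algorithms for combinatorial problems. J. Comput.
Syst. Sci. \textbf{9}(3), 256--278 (1974)

\bibitem{Lovasz75}
Lov\'asz, L.: On the ratio of optimal integral and fractional covers. Discrete
Math. \textbf{13}(4), 383--390 (1975)

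\bibitem{Lubell66}
Lubell, D.: A short proof of Sperner's lemma. J. Comb. Theory \textbf{1}(2),
299 (1966)

\bibitem{MZ11}
Moshkov, M., Zielosko, B.: Combinatorial Machine Learning: A Rough Set
Approach. Studies in Computational Intelligence, vol.~360. Springer (2011)

\end{thebibliography}

\end{document}
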